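\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pt}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\DeclareMathOperator{\Div}{div}
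\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{Observability for Degenerate Parabolic Equations with Oblique and Variable-Rank Boundary Degeneracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\pt_t-\Div(A\nabla)$ in a bounded $C^3$ domain of any dimension $N\ge2$, when $A$ degenerates on all or part of the boundary. We first show that a degeneracy of order $\al<1$ requires no assumption on the number or the direction of the degenerate eigenvectors. Under weighted bounds on the derivatives of $A$, the equation is null controllable in any time from any set of positive measure, with Dirichlet, Neumann or mixed boundary conditions. This covers $A=B^\al$ for every $C^2$ symmetric matrix $B$ bounded below by a positive multiple of the distance to the boundary, and the statement fails for $\al=1$. We then treat $1\le\al<2$ for smooth matrices of the form $A_0+b^\al A_1$ in smooth domains, with Dirichlet conditions. Here we assume that at characteristic boundary points a single direction degenerates, and that it is either normal to the boundary nearby or has an isolated homogeneous contact with the normal. Both results follow from spectral inequalities. The first also yields boundary observability from any open nondegenerate part of the boundary.
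\end{abstract}

\section{Introduction}

On an interval, the null controllability of degenerate parabolic equations is well understood. For $\pt_t-\pt_x(x^\al\pt_x)$ with a control acting away from the origin, it holds exactly when $\al<2$; see \cite{CMV08}.

In higher dimensions a matrix can degenerate in many ways, and the available results fix one of them in advance. Cannarsa, Martinez and Vancostenoble \cite{CMV16} treat planar domains in which one eigenvalue vanishes on the whole boundary and its eigenvector is the normal. Diagonal matrices on a square are considered in \cite{Araruna}, and degeneracy on a part of the boundary in \cite{WHSY}. Tangential degeneracy leads to Grushin operators, which are studied by separation of variables in \cite{AS,BCG,JW}. The case where all eigenvalues vanish at the same rate was treated on a square in \cite{YGZ,YGSZ2}. Liu and Wu \cite{LW} then obtained sharp spectral inequalities for $\dist(x,\pt\Om)^\al M(x)$ with $M$ Lipschitz and uniformly elliptic.

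Our starting point is the work of Yang and Guo \cite{YG}. They consider $A=\diag(1,\dots,1,x_N^\al)$, $\al\in(0,1)$, in a convex domain with a flat face. They exhaust the domain by subdomains on which the equation is uniformly parabolic, and obtain observability from the upper part of the boundary; see \cite{YGSZ1} for a planar problem with $\al\in[1,2)$. They also stress that the structural hypothesis of \cite{CMV16} excludes most degenerate equations, their own among them. This raises the question of whether any such hypothesis is needed.

We study this question for the equation
\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp-\Div(A\nabla\vp)=\mathbf 1_\omega f, &\mbox{in } \Om\times(0,T),\\
\vp(0)=\vp^0, &\mbox{in }\Om.
\end{cases}
\end{equation}
Here $\Om\subset\R^N$, $N\ge2$, is a bounded connected open set with $C^3$ boundary, and $\omega\subset\Om$ is a measurable set of positive measure. The matrix $A$ is symmetric, bounded, locally Lipschitz and positive definite in $\Om$, and it is of class $C^2$ at the points of $\Om$ near $\pt\Om$. The boundary condition is given by a closed space $V$ with $H_0^1(\Om;A)\subset V\subset H^1(\Om;A)$; see Section \ref{S2}. We write $\mcA$ for the associated self-adjoint operator and $E_\la$ for its spectral subspace for $[0,\la]$.

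The difficulty is that, without a structural hypothesis, the geometry of $A$ changes along the boundary. A normal degeneracy lets eigenfunctions concentrate very close to $\pt\Om$. A tangential degeneracy makes smallness propagate badly towards $\pt\Om$. Both can occur in every neighborhood of one point, and combining the two worst cases only reaches $\al<2/3$.

As in \cite{YG}, our Carleman estimates are applied only where the equation is uniformly elliptic. We use a chain of layers whose shape is adapted to $A$ at each point. A single function, $r=d\,(A\nabla d\cdot\nabla d)^{-1/2}$ with $d$ the distance to $\pt\Om$, governs both the loss along the chain and the place where the chain may stop. Keeping track of it gives the full range $\al<1$. For $\al\ge1$ the chain breaks down where the degenerate direction becomes normal. We cross these points with the wave equation and an anisotropic dilation.

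\begin{notation}
Let $d(x)=\dist(x,\pt\Om)$, and let $n$ be the inner unit normal. Near $\pt\Om$ we use normal coordinates $(x',y)$, where $y=d(x)$ and $x'$ is a local coordinate of the nearest boundary point. We write $\nabla'$ for derivatives in $x'$. For a symmetric matrix $K$, we denote by $|K|_A$ the least $c$ such that $-cA\le K\le cA$. For a function $u$, we put $|\nabla u|_A^2=A\nabla u\cdot\nabla u$. The norm of $L^2(\Om)$ is $\|\cdot\|$, that of $L^2(W\cap\Om)$ is $\|\cdot\|_W$, and $\|\nabla u\|_A$ is the $L^2$ norm of $|\nabla u|_A$. The constants $C,c>0$ may change from line to line.
\end{notation}

Our hypothesis concerns only the size of derivatives of $A$. As $y\to0$, uniformly in $x'$, we require
\begin{equation}\label{H}
y\pt_yA\le(\al+o(1))A,\qquad |y\pt_yA|_A\le C,\qquad |\nabla'A|_A+|y\nabla'\pt_yA|_A\le Cy^{-\mu}.
\end{equation}
The first inequality is the matrix form of the usual one-dimensional condition $xa'\le\al a$. We have two model classes in mind. The first is
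\begin{equation}\label{E1}
A=B^\al,\qquad B\in C^2(\overline\Om)\mbox{ symmetric},\qquad B\ge c\,d\,I.
\end{equation}
The second is
\begin{equation}\label{E2}
A=A_0+b^\al A_1,\qquad b\in C^2(\overline\Om),\qquad b\ge c\,d,
\end{equation}
where $A_0,A_1$ are nonnegative symmetric $C^2$ matrices on a neighborhood of $\overline\Om$, with $A_0+A_1>0$. In both classes the degenerate part of the boundary, the rank of $A$ on it, and the position of $\ker A$ are unrestricted.

We now state the main results.

\begin{theorem}\label{T1}
Assume \eqref{H} with $0\le\al<1$ and $0\le\mu<1-\frac\al2$. This holds in particular for \eqref{E1} and \eqref{E2} when $0<\al<1$. Let $V$ be any closed space as above, and let $\frac1{2-\al}<\theta<1$. Then there is $C>0$ such that
\begin{equation}\label{SI}
\|u\|\le Ce^{C\la^\theta}\|u\|_\omega\qquad\mbox{for all }\la\ge1,\ u\in E_\la,
\end{equation}
and such that, for all $0<T\le1$ and $\vp^0\in L^2(\Om)$,
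\begin{equation}\label{OBS}
\|e^{-T\mcA}\vp^0\|^2\le C\exp\big(CT^{-\frac{\theta}{1-\theta}}\big)\int_0^T\|e^{-t\mcA}\vp^0\|_\omega^2\,dt.
\end{equation}
In particular, \eqref{eq} is null controllable in every time $T>0$.
\end{theorem}

For stronger degeneracy we take $A$ of the form \eqref{E2} and define the characteristic set
\[
\Sigma=\{p\in\pt\Om\colon A(p)n(p)\cdot n(p)=0\}.
\]
Suppose that, near a point $p\in\Sigma$, the matrix $A_0$ has rank $N-1$ and $b=0$ on $\pt\Om$. Let $e$ be a smooth unit vector field spanning $\ker A_0$ near $p$. Let $\mathsf e$ be the restriction of the one-form $e\cdot dx$ to $\pt\Om$, so that $\mathsf e$ vanishes exactly where $e$ is normal. We say that $p$ is
\begin{itemize}
\item of \emph{normal type} if $\mathsf e\equiv0$ near $p$;
\item of \emph{homogeneous type} if, in some smooth coordinates $x'$ on $\pt\Om$ centered at $p$, we have $\mathsf e=g(x')\,m(x')\cdot dx'$. Here $g$ is smooth and nonvanishing, and $m$ is a homogeneous polynomial map of degree $k\ge1$ which vanishes only at $0$.
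\end{itemize}

\begin{theorem}\label{T2}
Let $1\le\al<2$ and $V=H^1_0(\Om;A)$. Let $A$ be given by \eqref{E2}, with $\pt\Om$, $A_0$, $A_1$ and $b$ of class $C^\infty$. Assume that every point of $\Sigma$ is of normal or of homogeneous type. Then \eqref{SI} and \eqref{OBS} hold for every $\theta\in(\frac12+\frac\al4,1)$, and \eqref{eq} is null controllable in every time $T>0$.
\end{theorem}

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T1}, let $V=H_0^1(\Om;A)$. Let $\Gamma\subset\pt\Om$ be nonempty and relatively open, and suppose that $A$ extends to a positive definite $C^2$ matrix on a neighborhood of $\Gamma$. Then, for every $T>0$, the solutions $\vp=e^{-t\mcA}\vp^0$ satisfy
\[
\|\vp(T)\|^2\le C_T\iint_{\Gamma\times(0,T)}\Big|\frac{\pt\vp}{\pt\nu}\Big|^2dS\,dt.
\]
\end{corollary}

\begin{remark}
(i) Theorem \ref{T1} applies to $A=I-(1-b^\al)\,e\otimes e$ for every $C^2$ unit vector field $e$. The choice $e=n$ gives the degeneracy of \cite{CMV16}, and a tangent $e$ gives Grushin type. The choice $e=e_N$, $b=x_N$ gives the equation of \cite{YG}. For the latter, Corollary \ref{C1} removes convexity and allows any open piece of $\pt\Om\cap\{x_N>0\}$.

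(ii) Theorem \ref{T2} puts no condition on the rank of $A$ outside $\Sigma$. Suppose that $e$ is constant and $b$ is a defining function of $\Om$. By the Morse lemma, each nondegenerate critical point of $x\cdot e$ on $\pt\Om$ is of homogeneous type. By Sard's theorem, Theorem \ref{T2} then applies in every smooth domain for almost every $e$. The distribution $e^\perp$ need not be integrable. For instance, when $N=3$, write $\mathsf e$ as the contraction of the area form with a vector field. Each nonresonant zero of this field is of homogeneous type, by Sternberg's linearization theorem \cite{Sternberg}.
\end{remark}

\begin{remark}
Theorem \ref{T1} fails for $\al=1$ (Proposition \ref{P:sharp}). The bound $\al<2$ in Theorem \ref{T2} is needed already for normal degeneracy \cite{CMV08,CMV16}. By \cite[Theorem 1.3]{LW}, the number $\frac1{2-\al}$ in Theorem \ref{T1} cannot be lowered. We do not reach the endpoint $\theta=\frac1{2-\al}$, which is obtained in \cite{LW} for the matrices $d^\al M$. For $\al\ge1$ we do not treat characteristic points of other types, such as the rim of the flat face in \cite{YG}.
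\end{remark}

Several ingredients are classical. The elliptic extension of spectral sums comes from \cite{JL,LR}, and its use on measurable sets from \cite{BM,LM}. Discarding a boundary layer whose width depends on $\la$ is also the first step of \cite{LW}. The dilation multiplier goes back to Morawetz \cite{Morawetz}, and the use of waves to control heat to Russell \cite{Russell}.

Section \ref{S2} introduces the solution spaces and describes $A$ near the boundary. Section \ref{S3} contains a Carleman estimate in a normalized layer. In Section \ref{S4} we chain these layers and prove \eqref{SI} for $\al<1$. Section \ref{S5} treats the characteristic points for $\al\ge1$. The observability inequalities are derived in Section \ref{S6}.

\section{Solution spaces}\label{S2}

Let
\[
H^1(\Om;A)=\{u\in L^2(\Om)\cap H^1_{\rm loc}(\Om)\colon\|\nabla u\|_A<\infty\},
\]
and let $H_0^1(\Om;A)$ be the closure of $C_0^\infty(\Om)$ in this Hilbert space. The form $\int_\Om A\nabla u\cdot\nabla v\,dx$ is closed on $V$, so it defines a self-adjoint operator $\mcA\ge0$. Solutions of \eqref{eq} are given by Duhamel's formula. The smallest $V$ gives the Dirichlet condition and the largest gives the Neumann condition. Functions are real unless stated otherwise.

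\subsection{Spectral subspaces}

We may assume that $\omega$ is relatively compact in $\Om$. Throughout, $h=\sqrt\la\ge1$. For $u\in E_\la$ we have $\|\nabla u\|_A\le h\|u\|$, and we put
\[
v(s,\cdot)=\frac{\sinh(s\sqrt\mcA)}{\sqrt\mcA}u,\qquad U=\pt_sv=\cosh(s\sqrt\mcA)u.
\]
Both functions are annihilated by $\pt_s^2+\Div(A\nabla)$ in $\R\times\Om$. Moreover, $U(0)=u$ and $\|U(s)\|\le e^{h|s|}\|u\|$.

\begin{definition}
A function $u\in E_\la$ is \emph{$\theta$-small} if $\|u\|\le1$ and $\|u\|_\omega\le e^{-\la^\theta}$.
\end{definition}

Since $E_\la$ increases with $\la$, inequality \eqref{SI} follows once we show that, for large $\la$, no $\theta$-small function has norm one. The words ``for large $\la$'' always refer to a threshold independent of $u$.

\begin{lemma}\label{L:int}
Let $\theta>\frac12$ and let $K\subset\Om$ be compact. There is $c>0$ such that, for large $\la$, every $\theta$-small $u\in E_\la$ satisfies $|v|+|U|\le e^{-c\la^\theta}$ on $[-1,1]\times K$.
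\end{lemma}

\begin{proof}
We use the following consequence of \cite[Theorem 5.1]{LM}; see also \cite{BM}. Let $v$ solve a uniformly elliptic divergence form equation with Lipschitz coefficients in a bounded domain $D$, and let $K_1\subset D$ be compact. Let $F\subset K_1$ lie in a hyperplane and have surface measure at least $c_0>0$. Then
\[
\sup_{K_1}|\nabla v|\le C\big(\sup_F|\nabla v|\big)^\gamma\big(\sup_D|\nabla v|\big)^{1-\gamma},
\]
where $C$ and $\gamma\in(0,1)$ do not depend on $v$ or $F$.

Take $D=(-2,2)\times\Om'$, where $\Om'\Subset\Om$ is a domain containing $K\cup\overline\omega$. Interior estimates give $\sup_D|\nabla v|\le Ce^{Ch}$. On $s=0$ we have $\nabla_{s,x}v=(u,0)$. By Chebyshev's inequality, $|u|\le Ce^{-\la^\theta}$ on a subset of $\omega$ of measure at least $|\omega|/2$. Hence $|\nabla v|\le Ce^{Ch-\gamma\la^\theta}$ on $[-1,1]\times K$. Since $v(0)=0$ and $\theta>\frac12$, the lemma follows.
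\end{proof}

\subsection{The model classes}

\begin{lemma}\label{L:model}
The matrix \eqref{E1} with $0<\al<1$ satisfies \eqref{H} with $\mu=\frac12$. The matrix \eqref{E2} with $0<\al<2$ satisfies \eqref{H} with $\mu=\frac12\max\{1,\al\}$.
\end{lemma}

\begin{proof}
Let $f\in C^2(\overline\Om)$ with $f\ge cd$. Taylor's formula gives $0\le f(x',0)\le f-y\pt_yf+Cy^2$. Glaeser's inequality for nonnegative $C^2$ functions, applied in $x'$, gives $|\nabla'f|\le C\sqrt f$. Therefore
\begin{equation}\label{scalar}
y\pt_yf\le(1+Cy)f,\qquad y|\pt_yf|+y|\nabla'\pt_yf|\le Cf,\qquad|\nabla'f|\le Cy^{-1/2}f.
\end{equation}

Consider \eqref{E1}. Taking $f=B\xi\cdot\xi$ with $|\xi|=1$ shows that $B$ satisfies \eqref{scalar} in the sense of quadratic forms. Put $F(B)=B^\al$ and $R_t=(B+t)^{-1}$. We differentiate L\"owner's formula $F(B)=c_\al\int_0^\infty t^\al(t^{-1}-R_t)\,dt$ and obtain
\[
DF[K]=c_\al\int_0^\infty t^\al R_tKR_t\,dt,\qquad
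D^2F[K,K']=-c_\al\int_0^\infty t^\al R_t(KR_tK'+K'R_tK)R_t\,dt.
\]
Thus $DF$ preserves order, and $DF[B]=\al A$. Since $B^{1/2}R_tB^{1/2}\le I$, we also have $|D^2F[K,K']|_A\le2\al|K|_B|K'|_B$. The chain rule now gives \eqref{H}.

Consider \eqref{E2}. Then $A\ge cb^\al I\ge cy^\al I$ and $0\le b^\al A_1\le A$. Glaeser's inequality for $A_0\xi\cdot\xi$ gives $|\nabla A_0|_A\le Cy^{-\al/2}$, and clearly $|\nabla'\pt_yA_0|_A\le Cy^{-\al}$. Also $|b^\al K|_A\le C$ for every bounded symmetric $K$. In particular,
\[
\Big|y\pt_yA-\al\frac{y\pt_yb}{b}\,b^\al A_1\Big|_A\le Cy^{1-\al/2}.
\]
All the assertions follow from these bounds and from \eqref{scalar} with $f=b$.
\end{proof}

\subsection{Tame boundary points}

Let $G$ be the matrix of the quadratic form $A$ in normal coordinates. For $\xi=(\zeta,\eta)\in\R^{N-1}\times\R$, we complete the square:
\begin{equation}\label{square}
G\xi\cdot\xi=a\,(\eta+q\cdot\zeta)^2+S\zeta\cdot\zeta,\qquad a=An\cdot n,\qquad r:=\frac y{\sqrt a}.
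\end{equation}
Let $\pt$ denote any first derivative, and put $\xi_\zeta=(\zeta,-q\cdot\zeta)$. Differentiating \eqref{square} gives
\begin{equation}\label{schur}
\pt S\,\zeta\cdot\zeta=\pt G\,\xi_\zeta\cdot\xi_\zeta,\qquad a\,\pt q\cdot\zeta=\pt G\,\xi_\zeta\cdot e_N,\qquad S\zeta\cdot\zeta=G\xi_\zeta\cdot\xi_\zeta.
\end{equation}

\begin{definition}\label{D:tame}
Let $\be_1,\be_2\ge0$ with $\be_1+\be_2<2$. A point $p\in\pt\Om$ is \emph{$(\be_1,\be_2)$-tame} if, near $p$,
\begin{gather}
|y\pt_yG|_G\le C,\qquad y\pt_ya\le\be_1a,\qquad y\pt_yS\le\be_2S,\label{tame1}\\
r\big(|\nabla'G|_G+|\nabla'(y\pt_y\log a)|\big)\to0\quad\mbox{uniformly as }y\to0.\label{tame2}
\end{gather}
\end{definition}

Near a tame point, the boundedness of $G$, integration of \eqref{tame1} in $y$, and \eqref{schur} give
\begin{equation}\label{cons}
\begin{gathered}
cy\le r\le Cy^{1-\be_1/2},\qquad cy^{\be_2}I\le S\le CI,\qquad y|q|\le Cr,\\
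|\nabla'r|+r|\nabla'S|_S+y|\nabla'q|\to0\quad\mbox{as }y\to0.
\end{gathered}
\end{equation}

\begin{lemma}\label{L:tame}
Let $\e>0$ be sufficiently small.

(i) Under the assumptions of Theorem \ref{T1}, every boundary point is $(\al+\e,\al+\e)$-tame.

(ii) Under the assumptions of Theorem \ref{T2}, every point of $\pt\Om\setminus\Sigma$ is $(\e,\al+\e)$-tame, and every point of normal type is $(\al+\e,\e)$-tame.
\end{lemma}

\begin{proof}
In both cases \eqref{H} holds with $\al<2$. Put $\al'=\al+\e$. Integrating in $y$ gives $A\ge cy^{\al'}I$. We have $G=MAM^\top$ with $M$ invertible and $C^1$ up to the boundary. By the Cauchy--Schwarz inequality, the terms of $\pt G$ in which $M$ is differentiated have $|\cdot|_G\le Cy^{-\al'/2}$. Hence $|y\pt_yG|_G\le C$ and $y\pt_yG\le\al'G$ for small $y$. By \eqref{schur}, the last inequality passes to $a$ and $S$.

Since $n$ depends only on $x'$, we have $\pt_ya=\pt_yA\,n\cdot n$, and so
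\[
|\nabla'\pt_ya|\le|\nabla'\pt_yA|_A\,a+C|\pt_yA|_A\sqrt a.
\]
Consequently,
\[
|\nabla'G|_G+|\nabla'(y\pt_y\log a)|\le C(y^{-\mu}+y^{-\al'/2}).
\]
In case (i), $r\le Cy^{1-\al'/2}$ and $1-\frac{\al'}2>\max\{\mu,\frac{\al'}2\}$, so \eqref{tame2} holds. In case (ii), $A$ is Lipschitz and $\mu=\frac\al2$. Near a point outside $\Sigma$ we have $a\ge c$. Thus $r\le Cy$ and $y\pt_ya=O(y)$, which gives the claim.

Near a point of normal type, $b/y$ is smooth and positive, and
\[
G=\begin{pmatrix}g_0+y^\al g_1&yk_0+y^\al k_1\\(yk_0+y^\al k_1)^\top&y^2a_0+y^\al a_1\end{pmatrix},
\]
where all coefficients are smooth, $g_0>0$ and $a_1>0$. The off-diagonal block is $o(y^{\al/2})$, so $G$ is comparable to $\diag(I,y^\al)$. It follows that $|\nabla'G|_G\le C$, that $y\pt_y\log a=\al+o(1)$ has bounded tangential gradient, and that $S=g_0+o(1)$ and $y\pt_yS=o(1)$. Since $r\to0$, the proof is complete.
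\end{proof}

\section{Carleman estimates}\label{S3}

In this section we prove a propagation estimate in a cylinder. Its constants depend on the ellipticity, but its H\"older exponent does not.

Let $\Lambda\ge2$, $\delta\in(0,1)$ and $R=(8/\delta)^{1/2}$. On $\mathcal C=\{(Z,t)\in\R^N\times(0,1)\colon|Z|<R\}$, consider a symmetric $C^1$ matrix $\mcG$ of the form
\[
\mcG\xi\cdot\xi=(\eta+\mathsf q\cdot\zeta)^2+\mcS\zeta\cdot\zeta,\qquad\xi=(\zeta,\eta)\in\R^N\times\R.
\]
We assume that
\begin{equation}\label{norm}
\Lambda^{-1}I\le\mcG\le\Lambda I,\qquad|\nabla\mcG|\le\Lambda,\qquad|\nabla_Z\mcG|\le\delta,\qquad\pt_t\mcS\le\tfrac12\mcS.
\end{equation}
Put
\[
\phi=e^t-\delta|Z|^2,\qquad X=\mcG\nabla\phi,\qquad\mcT=\pt_t+\mathsf q\cdot\nabla_Z.
\]
We identify vector fields with first order operators. Since $\delta|Z|\le\sqrt{8\delta}$, we have
\begin{equation}\label{pert}
\|X-e^t\mcT\|_{C^1}+\|X\phi-e^{2t}\|_{C^1}\le C\sqrt\delta,
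\end{equation}
where $C$ depends only on $\Lambda$ and $N$.

Let $f\in H^2(\mathcal C)$ have compact support, and let $z=e^{\tau\phi}f$. Then
\begin{equation}\label{conj}
e^{\tau\phi}\Div(\mcG\nabla f)=P_1z-2\tau P_2z+\tau(2e^t-\Div X)z,
\end{equation}
where
\[
P_1z=\Div(\mcG\nabla z)+\tau^2(X\phi)z,\qquad P_2z=Xz+e^tz.
\]

\subsection{Computation}

We write $\mathcal R$ for any term bounded by $C\sqrt\delta\int(|\nabla z|^2+\tau^2z^2)$.

{\it a) The second order part against $Xz$.} Rellich's identity gives
\[
-2\int\Div(\mcG\nabla z)\,Xz=\int\Big(2\sum_i(\mcG\nabla z\cdot\nabla X_i)\pt_iz-(X\mcG)\nabla z\cdot\nabla z-(\Div X)\,\mcG\nabla z\cdot\nabla z\Big).
\]
By \eqref{pert} we may replace $X$ by $e^t\mcT$. By \eqref{norm} we may drop the $Z$-derivatives of the coefficients. The three terms then become
\begin{gather*}
2e^t(\mcT z)^2+2e^t(\mcT z)\,\pt_t\mathsf q\cdot\nabla_Zz,\\
-2e^t(\mcT z)\,\pt_t\mathsf q\cdot\nabla_Zz-e^t\pt_t\mcS\,\nabla_Zz\cdot\nabla_Zz,\qquad-e^t\mcG\nabla z\cdot\nabla z.
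\end{gather*}
The terms containing $\pt_t\mathsf q$ cancel.

{\it b) The zero order part against $Xz$.} We have
\[
-2\tau^2\int(X\phi)z\,Xz=\tau^2\int\Div\big((X\phi)X\big)z^2=3\tau^2\int e^{3t}z^2+\mathcal R.
\]

{\it c) The product with $e^tz$.} We have
\[
-2\int(P_1z)\,e^tz=2\int e^t\big(\mcG\nabla z\cdot\nabla z+z\,\mcT z\big)-2\tau^2\int e^{3t}z^2+\mathcal R.
\]

\subsection{Estimation}

We add a), b) and c) and use $\pt_t\mcS\le\frac12\mcS$. This gives
\[
-2\int P_1z\,P_2z\ge\int\Big(\tfrac12\mcG\nabla z\cdot\nabla z+\tau^2z^2-2e\,|z||\mcT z|\Big)-|\mathcal R|.
\]
We now fix $\delta=\delta(\Lambda,N)$ small. For large $\tau$, the right-hand side is at least $c\int(|\nabla z|^2+\tau^2z^2)$. Moreover, $\int(P_1z-2\tau P_2z)^2\ge-4\tau\int P_1z\,P_2z$. After absorbing the last term of \eqref{conj}, we obtain
\begin{equation}\label{carl}
\int e^{2\tau\phi}\big(\tau|\nabla f|^2+\tau^3f^2\big)\le C\int e^{2\tau\phi}|\Div(\mcG\nabla f)|^2\qquad\mbox{for }\tau\ge\tau_0(\Lambda,N).
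\end{equation}

\begin{proposition}\label{P:layer}
Assume \eqref{norm} with $\delta=\delta(\Lambda,N)$. Let $U\in H^2_{\rm loc}(\mathcal C)$ satisfy $|U|\le1$ and $|\Div(\mcG\nabla U)|\le\Lambda|\nabla U|$. Then, for $\Lambda^{-1}\le t_0\le\frac12$,
\[
|U(0,t_0)|\le C(\Lambda,N)\Big(\sup_{\mathcal C\cap\{t>1/2\}}|U|\Big)^{t_0/5}.
\]
\end{proposition}

\begin{proof}
Let $\mathsf m$ denote the supremum. We apply \eqref{carl} to $f=\chi U$. Here $\chi$ is supported in $\{|Z|\le\frac34R,\ \frac{t_0}8\le t\le\frac34\}$ and equals one on $\{|Z|\le\frac12R,\ \frac{t_0}4\le t\le\frac23\}$. The first order term is absorbed for large $\tau$.

On the part of $\supp\nabla\chi$ where $t\le\frac{t_0}4$ or $|Z|\ge\frac R2$, we have $\phi\le e^{t_0/4}$. On the remaining part, $t\ge\frac23$ and $\phi\le e$. On the ball $B_0$ of center $(0,t_0)$ and radius $\frac{t_0}8$, we have $\chi=1$ and $\phi\ge e^{t_0/4}+\frac{t_0}2$. Caccioppoli's inequality therefore gives
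\[
\|U\|_{L^2(B_0)}\le C\big(e^{2\tau}\mathsf m+e^{-\tau t_0/2}\big)
\]
for large $\tau$. After increasing $C$, this holds for all $\tau\ge0$. We choose $e^{-\tau(2+t_0/2)}=\mathsf m$, or let $\tau\to\infty$ if $\mathsf m=0$. Local boundedness of solutions completes the proof.
\end{proof}

\section{Boundary layers}\label{S4}

The next proposition is the main step. It uses no boundary condition.

\begin{proposition}\label{P:tame}
Let $p$ be $(\be_1,\be_2)$-tame, and let $\frac12+\frac{\be_2}{2(2-\be_1)}<\theta<1$. There are a neighborhood $W$ of $p$ and $\sigma>0$ with the following property. For every $M>0$ and for large $\la$, each $\theta$-small $u\in E_\la$ satisfies
\begin{equation}\label{concl}
|u|\le\la^{-M}\ \mbox{ on }W\cap\{r\ge\la^{-\frac12-\sigma}\},\qquad\|u\|_W\le\la^{-\sigma/3}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $\e,\sigma>0$ such that
\begin{equation}\label{theta1}
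\theta_1:=(1+2\sigma)\Big(\frac12+\frac{\be_2+2\e}{2(2-\be_1)}\Big)<\theta,
\end{equation}
and define
\[
\Phi=y^{\frac{\be_2}2+\e}\,r.
\]
In the variables $(s,x',y)$, the function $U$ solves $\Div(J\widehat G\nabla U)=0$. Here $\widehat G=\diag(1,G)$, and $J$ is the Jacobian of the normal coordinates, which is positive and $C^1$ up to the boundary. The decomposition \eqref{square} of $\widehat G$ has coefficients $a$, $\widehat q=(0,q)$ and $\widehat S=\diag(1,S)$. Note that $y\pt_y\widehat S\le\be_2\widehat S$. We proceed in five steps.

{\it Step 1: Normalization.}
Let $P=(s_0,x_0',y_0)$ be a point with $(x_0',y_0)$ near $p$, and put $r_0=r(P)$. Given $L\ge2$ and $R\ge1$, introduce coordinates $(Z,Y)$ by
\[
(s,x')=(s_0,x_0')+y_0(Y-1)\widehat q(P)+r_0\widehat S(P)^{1/2}Z,\qquad y=y_0Y,
\]
on the box $\mathcal B=\{|Z|<R,\ \frac12<Y<L\}$. Below, $o(1)$ refers to $y_0\to0$ with $L$ and $R$ fixed.

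By \eqref{cons}, on $\mathcal B$ we have
\begin{equation}\label{disp}
|s-s_0|+|x'-x_0'|\le C(L+R)r_0.
\end{equation}
By \eqref{tame1}, $r(x_0',y)$ is comparable to $r_0$ on $\mathcal B$, with constants depending on $L$. Since $|\nabla'r|=o(1)$, the same is true of $r(x',y)$.

Let $\widetilde G$ be the matrix of $r_0^2\widehat G$ in the new coordinates. It equals the identity at $P$, which is the point $(0,1)$. Its decomposition \eqref{square} has
\[
\widetilde a=a/a(P),\qquad\widetilde S=\widehat S(P)^{-1/2}\,\widehat S\,\widehat S(P)^{-1/2}.
\]
The operators $\nabla_Z$ and $\pt_Y-y_0\pt_y$ are tangential derivatives with constant coefficients of size $O(r_0)$. Put $\bar a(Y)=\widetilde a(0,Y)$. Then \eqref{tame1}, \eqref{tame2} and \eqref{cons} give, on $\mathcal B$,
\begin{equation}\label{scaled}
\begin{gathered}
|\nabla_Z\widetilde G|_{\widetilde G}=o(1),\qquad|Y\pt_Y\widetilde G|_{\widetilde G}\le C+o(1),\qquad Y\pt_Y\widetilde S\le(\be_2+o(1))\widetilde S,\\
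Y\pt_Y\log\bar a\le\be_1+o(1),\qquad\widetilde a/\bar a=1+o(1),\qquad\pt_Y\log(\widetilde a/\bar a)=o(1).
\end{gathered}
\end{equation}
The last relation is where the second term of \eqref{tame2} is used. For small $y_0$, the matrix $\widetilde G$ is therefore uniformly elliptic and Lipschitz on $\mathcal B$, with constants that depend on $L$ but not on $R$.

{\it Step 2: A pointwise bound.}
Take $L=2$ and $R=1$, and apply the local boundedness estimate on the ball of radius $\frac1{2h}$ about $(0,1)$. On this ball $h|s-s_0|\le C$. By \eqref{cons}, the Jacobian $y_0r_0^N\det S(P)^{1/2}$ is bounded below by a power of $y_0$. Since $\|U(s)\|\le e^{h|s|}$, there are $C_1,m_0\ge1$ such that, near $p$,
\[
\mcN(s,x',y):=\log\frac{C_1(h/y)^{m_0}e^{h|s|}}{|U(s,x',y)|}\ge0.
\]

{\it Step 3: One layer.}
Put $\kappa(Y)=Y^{1+\be_2/2}\,\bar a(Y)^{-1/2}$ and $c_1=(2-\be_1)/4$. Then $\kappa(1)=1$, and $c_1\le Y\kappa'/\kappa\le C$ for small $y_0$. Define
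\[
t(Y)=\frac1\Theta\int_{1/2}^Y\kappa(\varrho)\frac{d\varrho}\varrho,\qquad\mbox{with }\Theta\mbox{ chosen so that }t(L)=1.
\]
Let $\mcG$ be the matrix of $\widetilde G$ in the coordinates $(Z,t)$, divided by its last diagonal entry $t'^2\widetilde a$. Then
\[
\mcS=\frac{\widetilde S}{t'^2\widetilde a}=\Theta^2\,Y^{-\be_2}\widetilde S\;\frac{\bar a}{\widetilde a},
\]
so $\pt_t\mcS\le o(1)\mcS$ by \eqref{scaled}. The equation becomes $\Div(Jt'\widetilde a\,\mcG\nabla U)=0$. Hence there is $\Lambda=\Lambda(L)$ with the following property. If $\delta$ and $R$ are those of Section \ref{S3} and $y_0$ is small, then \eqref{norm} holds, $|\Div(\mcG\nabla U)|\le\Lambda|\nabla U|$, and $t_0:=t(1)\ge\Lambda^{-1}$.

We next compare $t_0$ with $\Phi$. With constants independent of $L$, we have
\[
\frac c\Theta\le t_0\le\frac C\Theta,\qquad\Theta\ge c\,\kappa(L)\ge cL^{c_1},\qquad t(Y)\le\frac{\kappa(Y)}{c_1\Theta}.
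\]
In particular, $t_0\le\frac12$ for large $L$. Let $\widetilde P=(\widetilde Z,\widetilde Y)\in\mathcal B$ satisfy $t(\widetilde Y)>\frac12$. Then $\kappa(\widetilde Y)\ge c_1\Theta/2$. Thus $\widetilde Y\to\infty$ uniformly as $L\to\infty$, and
\[
\frac5{t_0}\le C\kappa(\widetilde Y)\le C_0\widetilde Y^{\be_2/2}\,\frac{r(\widetilde P)}{r_0},\qquad\frac{r(\widetilde P)}{r_0}\ge\frac12\widetilde Y^{c_1},
\]
where $C_0$ is independent of $L$. We fix $L$ so large that $\widetilde Y^\e\ge C_0$, $\widetilde Y\ge2$ and $\widetilde Y^{c_1}\ge2$ for all such points. Then
\begin{equation}\label{ratio}
\frac5{t_0}\le\frac{\Phi(\widetilde P)}{\Phi(P)},\qquad2y_0\le y(\widetilde P)\le Ly_0,\qquad r(\widetilde P)\ge r_0.
\end{equation}

On $\mathcal B$, the numerator in the definition of $\mcN$ is at most $\mathcal K=C_1(2h/y_0)^{m_0}e^{h|s_0|+Rhr_0}$. We apply Proposition \ref{P:layer} to $U/\mathcal K$. If $U(P)\ne0$, it gives a point $\widetilde P$ as above such that
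\[
\mcN(\widetilde P)\le\log\frac{\mathcal K}{|U(\widetilde P)|}\le\frac5{t_0}\Big(\log\frac{\mathcal K}{|U(P)|}+C\Big).
\]
Together with \eqref{ratio}, this yields
\begin{equation}\label{step}
\frac{\mcN(\widetilde P)}{\Phi(\widetilde P)}\le\frac{\mcN(P)+C(1+hr_0)}{\Phi(P)}.
\end{equation}

{\it Step 4: The chain.}
Fix a small $y_*>0$ and a small neighborhood $W_1\subset\{y<y_*\}$ of $p$. Put $\ell=\la^{-\frac12-\sigma}$. Suppose that $|u(x)|>\la^{-M}$ at some $x\in W_1$ with $r(x)\ge\ell$. Starting from $P_0=(0,x)$, define $P_{j+1}=\widetilde{P_j}$. Write $y_j$ and $r_j$ for the values of $y$ and $r$ at $P_j$, and stop at the first index $j_*$ with $y_{j_*}\ge y_*$.

The numbers $y_j$ grow geometrically. By \eqref{disp} and \eqref{cons}, the total displacement in $(s,x')$ is at most $Cy_*^{1-\be_1/2}$. So if $y_*$ and $W_1$ are small, all the boxes stay in the region where Steps 1--3 apply. Moreover, $P_{j_*}\in[-1,1]\times K$ with $K=\{d\ge y_*\}$.

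We have $r_j\ge\ell$ for all $j$, and hence $1+hr_j\le2r_j/\ell$. By \eqref{cons}, $y_0\ge c\,\ell^{2/(2-\be_1)}$, and therefore $\mcN(P_0)\le C_M\log\la$. Summing \eqref{step} gives
\[
\frac{\mcN(P_{j_*})}{\Phi(P_{j_*})}\le\frac{C_M\log\la}{\ell\,y_0^{\be_2/2+\e}}+\frac C\ell\sum_jy_j^{-\be_2/2-\e}\le C_M\la^{\theta_1}\log\la.
\]
Since $\Phi$ is bounded, $\mcN(P_{j_*})\le C_M\la^{\theta_1}\log\la$. On the other hand, Lemma \ref{L:int} gives $\mcN(P_{j_*})\ge c\la^\theta$. For large $\la$ this contradicts \eqref{theta1}. The first assertion of \eqref{concl} is proved on $W_1$.

{\it Step 5: The remaining layer.}
Let $\mcT=\pt_y+q\cdot\nabla'$. By \eqref{square}, \eqref{tame1} and \eqref{cons}, we may assume that on $W_1$
\[
\Div(y\mcT)\ge\tfrac12,\qquad|y\mcT u|\le r|\nabla u|_A,\qquad|y\mcT|+|y\mcT r|\le Cr.
\]
Let $\chi$ be a cutoff supported in $W_1$ and equal to one on a neighborhood $W$ of $p$. Let $\psi=\chi\,g(r/\ell)$, where $g$ is a cutoff with $g=1$ on $[0,1]$ and $g=0$ on $[2,\infty)$. The flux of $\psi^2u^2\,y\mcT$ out of $\{y>\eta\}$ is nonpositive for every $\eta>0$. Letting $\eta\to0$, we get
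\[
\frac12\int\psi^2u^2\le2\int\psi^2|u||y\mcT u|+2\int\psi|y\mcT\psi|u^2\le C\ell(h+1)+C\int_{W_1\cap\{r\ge\ell\}}u^2.
\]
By Step 4, the right-hand side is $O(\la^{-\sigma})$. Adding the integral over $W\cap\{r\ge\ell\}$ gives the second assertion.
\end{proof}

\begin{proof}[Proof of \eqref{SI} in Theorem \ref{T1}]
The model classes are covered by Lemma \ref{L:model}. If $\be_1=\be_2=\al'$, then $\frac12+\frac{\be_2}{2(2-\be_1)}=\frac1{2-\al'}$. By Lemma \ref{L:tame} (i), Proposition \ref{P:tame} thus applies at every boundary point. Finitely many of the neighborhoods $W$ cover $\pt\Om$, and Lemma \ref{L:int} applies on the rest of $\Om$. Hence the norms of $\theta$-small functions tend to zero uniformly as $\la\to\infty$. This proves \eqref{SI}.
\end{proof}

\section{Characteristic points}\label{S5}

In this section we work under the assumptions of Theorem \ref{T2}. In particular, $A$ is Lipschitz on $\overline\Om$. The points of normal type form an open subset of $\pt\Om$, and the points of homogeneous type are isolated in the compact set $\Sigma$. So there are only finitely many points of homogeneous type.

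Fix $\sigma_1$ and $\theta'$ with
\[
\frac12+\frac\al4<\frac12+\sigma_1<\theta'<\theta.
\]
By Lemma \ref{L:tame} (ii), Proposition \ref{P:tame} applies with exponent $\theta'$ at every boundary point that is not of homogeneous type. For a $\theta$-small $u\in E_\la$, put
\[
w(t)=\frac{\sin(t\sqrt\mcA)}{\sqrt\mcA}u,\qquad w_j(t)=\la^{-j-1}\mcA^jw(t),\qquad T_\la=\la^{\sigma_1}.
\]
Then $\pt_t^2w+\mcA w=0$ and $\|\pt_tw\|^2+\|\nabla w\|_A^2=\|u\|^2$.

\subsection{The wave away from the characteristic set}

\begin{lemma}\label{L:wave}
Fix $j\ge0$. For large $\la$, the functions $\pt_tw(t)$ and $w_j(t)$ are $\theta'$-small for all $|t|\le T_\la$.
\end{lemma}

\begin{proof}
These functions belong to $E_\la$ and have norm at most one. The map $s\mapsto v(s)|_\omega$ is entire with values in the complexification of $L^2(\omega)$, and $w(t)=-iv(it)$. Its norm is at most $|s|e^{h|s|}$. By Lemma \ref{L:int}, its norm is at most $Ce^{-c\la^\theta}$ on $[-1,1]$.

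Let $\mathcal E_\varrho$ be the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$. We apply the two-constants theorem between $[-1,1]$ and $\mathcal E_{10T_\la}$. Inside $\mathcal E_{5T_\la}$, and in particular for $|s|\le2T_\la$, it gives
\[
\log\|v(s)\|_\omega\le-\frac{\log2}{\log(10T_\la)}\,c\la^\theta+ChT_\la.
\]
Here $hT_\la=\la^{\frac12+\sigma_1}$. Since $\mcA^jw=(-\pt_t^2)^jw$, Cauchy's estimates complete the proof.
\end{proof}

\begin{lemma}\label{L:away}
Let $K\subset\overline\Om\setminus\Sigma$ be compact, and let $M>0$. For large $\la$ and $|t|\le T_\la$,
\[
\int_{K\cap\Om}d^{-\al/2}\big(|\nabla w(t)|_A^2+w(t)^2\big)\,dx\le\la^{-M}.
\]
\end{lemma}

\begin{proof}
The statement is local. Near an interior point, it follows from Lemmas \ref{L:int} and \ref{L:wave} and Caccioppoli's inequality. Let $p\in\pt\Om\setminus\Sigma$, and let $W$ and $\sigma$ be given by Proposition \ref{P:tame} for the exponent $\theta'$. We shrink $W$ so that $a\ge c$ and $d\le\e$ on $W$, with $\e$ small.

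We have $\Div(A\nabla d/d)=-a/d^2+O(1/d)$. Multiplying by $f^2$ and integrating gives Hardy's inequality
\[
(1-C\e)\|\sqrt a\,f/d\|\le2\|\nabla f\|_A\qquad\mbox{for }f\in V\mbox{ supported in }W.
\]
Let $\gamma\in\{0,\frac\al2\}$, $\eta>0$ and $\psi=\chi\,(d+\eta)^{-\gamma/2}$, where $\chi$ is a cutoff supported in $W$. For $z\in D(\mcA)$,
\[
\|\nabla(\psi z)\|_A^2=\|z\nabla\psi\|_A^2+\int\psi^2z\,\mcA z,\qquad
\|z\nabla\psi\|_A\le\frac\gamma{1-C\e}\|\nabla(\psi z)\|_A+C\|d^{-\gamma/2}z\|_{\supp\chi}.
\]
Since $\gamma<1$, the first term in the last bound can be absorbed. Letting $\eta\to0$, we obtain, for neighborhoods $W'\Subset W''\Subset W$ of $p$,
\begin{align}
\int_{W'}d^{-2}z^2&\le C\int_{W''}\big(z^2+|z\,\mcA z|\big),\label{ag1}\\
\int_{W'}d^{-\al/2}|\nabla z|_A^2&\le C\int_{W''}\big(d^{-2}z^2+|\mcA z|^2\big).\label{ag2}
\end{align}

We split $W'$ according to whether $r\ge\la^{-\frac12-\sigma}$, and recall that $d\le Cr$. Proposition \ref{P:tame}, Lemma \ref{L:wave}, \eqref{ag1} and $\mcA w_j=\la w_{j+1}$ give, for every $M'$,
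\[
\|w_j\|_{W'}^2\le C\la^{-2\sigma}\big(\|w_j\|_{W''}^2+\|w_{j+1}\|_{W''}^2\big)+C\la^{-M'}.
\]
We iterate this inequality finitely many times along nested neighborhoods. It follows that $\|w_0\|_{W'}+\|w_1\|_{W'}$ decays faster than any power of $\la$, for every $W'\Subset W$. Now \eqref{ag1} and \eqref{ag2} give the result.
\end{proof}

\subsection{A dilation at a point of homogeneous type}

Let $p$ be of homogeneous type, and extend the coordinates $x'$ so that they are constant along normals. A nonvanishing multiple of $e\cdot dx$ then has the form $-m\cdot dx'+c(x')\,\nabla d\cdot dx+O(d)$, with $c(0)\ne0$. After changing the sign of $m$ if necessary, we have $c>0$. In this subsection we take $y=c(x')d$ as the last coordinate. Then $e\cdot dx$ is proportional to $dy-(m+y\widetilde m)\cdot dx'$, with $\widetilde m$ smooth.

Put
\[
\Xi=\zeta+(m+y\widetilde m)\eta,\qquad\Upsilon=y^{\al/2}\eta.
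\]
The kernel of $A_0$ is $\{\Xi=0\}$, and $b/y$ is smooth and positive. Hence the quadratic form of $A$ is
\[
\mathfrak g(x,\xi)=g_0\Xi\cdot\Xi+a_1\Upsilon^2+y^{\al/2}\Upsilon\,k_1\cdot\Xi+y^\al g_1\Xi\cdot\Xi,
\]
with smooth coefficients, $g_0>0$ and $a_1>0$. Near $p$ it is comparable to $|\Xi|^2+\Upsilon^2$.

Consider the dilation field and its lift to covectors,
\[
X=x'\cdot\nabla'+(k+1)y\pt_y,\qquad\mathcal D=\zeta\cdot\pt_\zeta+(k+1)\eta\,\pt_\eta-X.
\]
Since $m$ is homogeneous of degree $k$,
\[
\mathcal D\Xi=\Xi+O(y^{1-\al/2})\Upsilon,\qquad\mathcal D\Upsilon=(k+1)\big(1-\tfrac\al2\big)\Upsilon.
\]
The field $X$ vanishes at $p$, and $\al<2$. So there is $c_2>0$ such that, near $p$,
\begin{equation}\label{pos}
2c_2\,\mathfrak g\le\mathcal D\mathfrak g\le C\mathfrak g.
\end{equation}

The operator $X$ is not bounded from $V$ to $L^2$, and the next lemma measures the loss. Put $\Pi=m\cdot x'$ and $\rho=1+|\Pi|y^{-\al/2}$.

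\begin{lemma}\label{L:X}
Let $f\in V$ be supported in a small neighborhood of $p$, contained in $\{y<y_1\}$. Then
\[
|Xf|\le C\rho|\nabla f|_A,\qquad\|f\|\le Cy_1^{1-\al/2}\|\nabla f\|_A,\qquad\|\rho f\|\le C\|\nabla f\|_A^{\al/2}\|f\|^{1-\al/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $f\in C_0^\infty(\Om)$ and integrate with respect to $dx'dy$. Let $X_0=x'\cdot\nabla'+\Pi\pt_y$. Its symbol is $x'\cdot\Xi+O(y)\eta$, so $|X_0f|\le C|\nabla f|_A$. Also $|\pt_yf|\le Cy^{-\al/2}|\nabla f|_A$. The first bound follows from $X=X_0+((k+1)y-\Pi)\pt_y$, and the second from $\int f^2=-2\int yf\pt_yf$. Next,
\[
\Div\Big(\frac\Pi yX_0\Big)=(N+k)\frac\Pi y-\frac{\Pi^2}{y^2}.
\]
Multiplying by $f^2$ and integrating gives $\|\Pi f/y\|\le C\|\nabla f\|_A$. Since $\rho\le C(1+|\Pi|/y)^{\al/2}$, H\"older's inequality gives the third bound.
\end{proof}

\begin{proposition}\label{P:mor}
There is a smooth cutoff $\chi$, equal to one near $p$, such that for large $\la$ and every $\theta$-small $u\in E_\la$,
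\[
\int_0^{T_\la}\|\chi\,\pt_tw\|^2dt\le C\la^{\al/4}.
\]
\end{proposition}

\begin{proof}
Let $\chi$ have small support, which meets $\Sigma$ only at $p$. Put $f=\chi w$. Then $f(t)\in D(\mcA)$ and
\[
\pt_t^2f+\mcA f=F:=-2A\nabla\chi\cdot\nabla w-\Div(A\nabla\chi)\,w.
\]
We apply Lemma \ref{L:away} on a neighborhood of $\supp\nabla\chi$. Together with Lemma \ref{L:X}, it gives, for $|t|\le T_\la$,
\begin{equation}\label{err}
\int|F|\big(|Xf|+|f|\big)\le\la^{-1},\qquad\|f\|+\|\nabla f\|_A\le C,\qquad\|\rho\,\pt_tf\|\le C\la^{\al/4}.
\end{equation}

{\it Step 1: A Rellich identity.}
Let $\Div X$ be the divergence with respect to Lebesgue measure in $\Om$; it is smooth. We claim that
\begin{equation}\label{rel}
2\int(\mcA f)Xf=\int(\mathcal D\mathfrak g)(x,\nabla f)-(\Div X)\,\mathfrak g(x,\nabla f).
\end{equation}
Let $f_\e(x',y)=f(e^\e x',e^{(k+1)\e}y)$. By \eqref{pos}, this dilation changes $\mathfrak g$ by a factor $1+O(\e)$. Hence $f_\e\in V$. After a change of variables, dominated convergence shows that $\e\mapsto\|\nabla f_\e\|_A^2$ is differentiable at $0$, and that its derivative is the right-hand side of \eqref{rel}. Moreover,
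\begin{equation}\label{cvx}
\|\nabla f_\e\|_A^2-\|\nabla f\|_A^2\ge2\int(\mcA f)(f_\e-f).
\end{equation}

The quotient $(f_\e-f)/\e$ is an average of dilates of $Xf$. By Lemma \ref{L:X}, it converges to $Xf$ in $L^2(\rho^{-2}dx)$. By Lemma \ref{L:away}, it also converges in $L^2(d^{\al/2}dx)$ on $\supp\nabla\chi$. Indeed, both weights change by bounded factors under small dilations. On the other hand, $\mcA f=\chi\mcA w+F$. Here $\chi\mcA w\in V$, so it lies in $L^2(\rho^2dx)$. The function $F$ lies in $L^2(d^{-\al/2}dx)$ and is supported in $\supp\nabla\chi$. We may therefore divide \eqref{cvx} by $\e$ and let $\e\to0$ from both sides. This proves \eqref{rel}.

{\it Step 2: Integration in time.}
Put
\[
\mathcal Mf=2Xf+(\Div X-c_2)f,\qquad I(t)=\int\pt_tf\,\mathcal Mf.
\]
By Lemma \ref{L:X}, the form $\int f_1Xf_2$ is bounded on elements of $V$ supported near $p$. Hence $I$ is $C^1$. By density, $2\int\pt_tf\,X\pt_tf=-\int(\Div X)(\pt_tf)^2$. Thus
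\[
I'+c_2\|\pt_tf\|^2+\int(\mcA f)\,\mathcal Mf=\int F\,\mathcal Mf.
\]
By \eqref{rel}, \eqref{pos} and the second bound of Lemma \ref{L:X},
\[
\int(\mcA f)\,\mathcal Mf=\int(\mathcal D\mathfrak g-c_2\mathfrak g)(x,\nabla f)+\int f\,A\nabla(\Div X)\cdot\nabla f\ge\big(c_2-Cy_1^{1-\al/2}\big)\|\nabla f\|_A^2.
\]
This is nonnegative when the support of $\chi$ is small. Finally, \eqref{err} gives $|I|\le C\la^{\al/4}$. Integration over $(0,T_\la)$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{SI} in Theorem \ref{T2}]
Suppose that $u\in E_\la$ is $\theta$-small and $\|u\|=1$. We have $\pt_tw=\cos(t\sqrt\mcA)u$, and $\frac{\sin x}x\ge-\frac14$ for all $x$. So the spectral theorem gives
\begin{equation}\label{low}
\frac1{T_\la}\int_0^{T_\la}\|\pt_tw\|^2dt\ge\frac38.
\end{equation}
By Proposition \ref{P:mor}, fixed neighborhoods of the finitely many points of homogeneous type contribute $O(\la^{\al/4-\sigma_1})$ to the left-hand side. The rest of $\pt\Om$ is covered by finitely many neighborhoods from Proposition \ref{P:tame}, and what remains of $\Om$ lies in a compact subset. By Lemma \ref{L:wave}, Proposition \ref{P:tame} and Lemma \ref{L:int}, these regions also contribute $o(1)$ as $\la\to\infty$. This contradicts \eqref{low} for large $\la$.
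\end{proof}

\section{Observability}\label{S6}

We use the following form of the Lebeau--Robbiano method; see \cite{Miller} and \cite[Theorem 2.8]{NTTV}. If a self-adjoint operator $\mcA\ge0$ satisfies \eqref{SI} with $\theta\in(0,1)$, then \eqref{OBS} holds for $0<T\le1$. By duality, every $\vp^0\in L^2(\Om)$ is then steered to zero in any time $T>0$, by a control with $\|f\|_{L^2(\omega\times(0,T))}\le C_T\|\vp^0\|$. This completes the proofs of Theorems \ref{T1} and \ref{T2}.

\medskip
\begin{proof}[Proof of Corollary \ref{C1}]
We push $\pt\Om$ slightly outwards on a small open piece $\Gamma_1\Subset\Gamma$. This gives a $C^3$ domain $\widetilde\Om\supset\Om$ with $\widetilde\Om\cap\pt\Om=\Gamma_1$. Near the modified part, $A$ is $C^2$ and uniformly elliptic, so \eqref{H} holds in $\widetilde\Om$.

Let $z^0\in L^2(\Om)$, extended by zero. We apply Theorem \ref{T1} in $\widetilde\Om$, with Dirichlet conditions and a control supported in $\widetilde\Om\setminus\overline\Om$. We obtain a solution $z$ with $z(0)=z^0$ and $z(T)=0$, whose norm in $L^2(0,T;H_0^1(\widetilde\Om;A))$ is at most $C_T\|z^0\|$. In particular, $\|z\|_{L^2(\Gamma_1\times(0,T))}\le C_T\|z^0\|$.

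First let $\vp^0\in D(\mcA)$, so that $\vp(t)$ is $H^2$ near $\overline{\Gamma_1}$. For $\psi\in H_0^1(\widetilde\Om;A)$ we have
\[
\int_\Om A\nabla\vp\cdot\nabla\psi\,dx=\int_\Om(\mcA\vp)\psi\,dx+\int_{\Gamma_1}\psi\,A\nabla\vp\cdot\nu\,dS,
\]
by Green's formula for $\psi\in C_0^\infty(\widetilde\Om)$ and by density. We test the equation of $z$ with $\vp(T-t)$, extended by zero, and get
\[
\int_\Om z^0\vp(T)\,dx=\int_0^T\!\!\int_{\Gamma_1}z(t)\,A\nabla\vp(T-t)\cdot\nu\,dS\,dt.
\]
Choosing $z^0=\vp(T)$ proves the inequality. For general $\vp^0$, we apply it on $(\frac T2,T)$.
\end{proof}

We end by showing that the range of $\al$ in Theorem \ref{T1} cannot be enlarged. Obstructions for $\al\ge1$ also appear in \cite{LW,YGSZ2}. The use of holomorphic solutions follows an idea of Koenig \cite{Koenig}.

\begin{proposition}\label{P:sharp}
Let $\Om$ be the unit ball and $A=(1-|x|^2)I$, which is \eqref{E1} with $\al=1$. Let $\omega=\Om\cap\{x_1<0\}$. Then \eqref{eq} is not null controllable in any time $T>0$, whatever the space $V$.
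\end{proposition}

\begin{proof}
A logarithmic cutoff shows that $C^\infty(\overline\Om)\subset H_0^1(\Om;A)$. For $\psi\in V\subset L^2(\Om)$, we have $\liminf_{\varrho\to1}(1-\varrho)\int_{|x|=\varrho}|\psi|\,dS=0$. Hence every $u\in C^\infty(\overline\Om)$ belongs to $D(\mcA)$. If $u$ is harmonic, then $\mcA u=2x\cdot\nabla u$. Therefore the functions
\[
\vp_j(x,t)=\exp\big(je^{-2t}(x_1+ix_2)\big),\qquad j\ge1,
\]
are complex solutions of the uncontrolled equation. They satisfy $|\vp_j|\le1$ on $\omega\times(0,T)$, while $\|\vp_j(T)\|\to\infty$ as $j\to\infty$. Thus no observability inequality holds in time $T$.
\end{proof}

\end{document}
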